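# Robust Tensor Principal Component Analysis: The Limit of the Deterministic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) uses a convex program to split an $N_1\times N_2\times N_3$ tensor into a part of low tubal rank and a sparse part. Shen, Zhang and Kong proved that the split is exact when the rank-sparsity incoherence $\xi\mu$ is below $1/6$. This paper determines how far that constant can be raised for long tubes. The answer is
$$\tfrac12-\tfrac d\pi=0.26474\ldots,\qquad\text{where } d=\cos d .$$
An example of tubal rank one shows that no tube length exceeds this value by more than $1/N_3$. A matching recovery theorem shows that prime lengths attain it up to $O(N_3^{-2})$, whereas multiples of four cannot exceed $1/4$. The proof also gives the exact worst-case limit of weighted $\ell_1$ separation of spikes and sinusoids for real signals of prime length. For matrices, the best constant is $1/\sqrt2$.

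## 1. Introduction

Given $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{N_1\times N_2\times N_3}$, with $\mathcal L_0$ of low tubal rank [2] and $\mathcal E_0$ sparse, RTPCA [3] solves
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\gamma\|\mathcal E\|_1\quad\text{subject to}\quad \mathcal L+\mathcal E=\mathcal X. \tag{1}$$
Shen, Zhang and Kong [1, Theorem 3] showed that $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer for a suitable $\gamma$ whenever $\xi(\mathcal L_0)\mu(\mathcal E_0)<1/6$. Both quantities are defined in Section 2.

Their constant is the same for every tube length $N=N_3$, but the best constant is not. Let $\kappa(N)$ be the largest number that can replace $1/6$ for tube length $N$ and all $N_1,N_2$, where $\gamma>0$ may depend on the instance. The contributions are the following.

- For every $N\ge3$, an explicit example gives $\kappa(N)<c_N+1/N$, where $c_N$ increases to $0.26474\ldots$ (Theorem 1).
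- For every prime $p\ge11$, the example is optimal up to rounding: $\kappa(p)\ge c_p$ (Theorem 2). This is the main result.
- For matrices, $\kappa(1)=1/\sqrt2$ (Theorem 3).

### 1.1 Related Work

Chandrasekaran *et al.* [4] introduced $\xi$, $\mu$ and the constant $1/6$ for matrices. Hsu *et al.* [5] and Chen *et al.* [6] obtained stronger matrix guarantees using other parameters. Optimizing the constants in [5, Theorem 2] gives recovery when $(a+b)\mu<1/\sqrt2$, where $a$ and $b$ are the largest row norms of the two singular vector matrices. Theorem 3 is a modest sharpening: it replaces $a+b$ by the smaller quantity $\xi$ and adds a matching example.

For $N_1=N_2=1$, program (1) separates spikes from sinusoids. Donoho and Stark [7] identified Dirac combs as the extremal signals for the underlying uncertainty principle. Studer *et al.* [8, Theorem 1] proved an approximate version. It implies that if half of the $\ell_1$ mass of $h\neq0$ lies on $J$, and half of that of $\hat h$ lies on $W$, then $|J||W|\ge N/4$.

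Prime lengths admit no nontrivial comb, and Tao [9] proved a much stronger principle for exact supports in that case. Bandeira *et al.* [10] used discrete Gaussians to show that primality nevertheless improves stable $\ell_1$ separation by at most a constant factor. Corollary 2 finds the precise gain for exact recovery, and its extremal signal is a raised cosine. The use of sumsets of level sets in Lemma 3 follows an idea familiar from the work of Halász [11].

### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Notations and Preliminaries

Tubes are indexed by $\mathbb Z_N$. Put $\chi_x(k)=e^{2\pi\mathrm ikx/N}$ and $\hat h(k)=\sum_xh(x)\overline{\chi_x(k)}$. The symbol $\mathbb E$ is the average over $k\in\mathbb Z_N$. We set $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$. A *contraction* is a matrix of spectral norm at most one.

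Transforming every tube of $\mathcal A$ gives its Fourier slices $\hat A_k$. The tensor spectral and nuclear norms [3] are $\|\mathcal A\|=\max_k\|\hat A_k\|$ and $\|\mathcal A\|_*=\mathbb E\|\hat A_k\|_*$.

**Definition 1 (Tangent space [1]).** Write the Fourier slices of $\mathcal L_0$ as $U_k\Sigma_kV_k^*$. Here $U_k,V_k$ have $r_k$ orthonormal columns, $\Sigma_k\ge0$ is diagonal, and the factors at $k$ and $-k$ are conjugate. Put $P_k^\perp=I-U_kU_k^*$ and $Q_k^\perp=I-V_kV_k^*$. Then $T(\mathcal L_0)$ consists of the real tensors $\mathcal M$ with $P_k^\perp\hat M_kQ_k^\perp=0$ for all $k$.

In [1], every $r_k$ is the tubal rank. One may instead let $r_k$ be the rank of the $k$-th slice. The theorems below hold under both conventions.

**Definition 2 (Rank-sparsity incoherence [1, 4]).**
$$\xi=\max\{\|\mathcal M\|_\infty:\mathcal M\in T(\mathcal L_0),\ \|\mathcal M\|\le1\},$$
$$\mu=\max\{\|\mathcal M\|:\operatorname{supp}\mathcal M\subseteq\operatorname{supp}\mathcal E_0,\ \|\mathcal M\|_\infty\le1\}.$$

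We assume $\mathcal E_0\ne0$ throughout.

**Definition 3.** For $N\ge3$, let $D(u)=\sin(\pi u/N)/\sin(\pi/N)$. Let $c_N\in(0,\frac12)$ be the solution of
$$c+D(cN)/N=\tfrac12. \tag{2}$$

Since $N\sin(\pi/N)$ increases to $\pi$, the numbers $c_N$ increase to the root $c_\infty$ of $c+\sin(\pi c)/\pi=\frac12$, with error $O(N^{-2})$. This root is $\frac12-\frac d\pi$, where $d=\cos d=0.739085\ldots$ As $c_4=1/4$,
$$1/4<c_N<0.2648\qquad(N\ge5). \tag{3}$$

Two standard facts about a prime $N=p$ are needed. The Cauchy–Davenport theorem [12, Chapter 5] states that $|A+B|\ge\min(p,|A|+|B|-1)$ for nonempty $A,B\subseteq\mathbb Z_p$. Also, for $\omega:\mathbb Z_p\to[0,1]$ and $x\ne0$,
$$\Big|\sum_k\omega(k)\chi_x(k)\Big|\le D\Big(\sum_k\omega(k)\Big). \tag{4}$$
Indeed, the $n$ roots of unity with the largest components in a given direction are consecutive, and their sum has modulus $D(n)$. Concavity of $D$ on $[0,p]$ covers noninteger totals.

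## 3. Main Results

### 3.1 Reduction to a Single Tube

We begin with exact formulas for $\xi$ and $\mu$. Define angles in $[0,\pi/2]$ by $\sin\theta_{ik}=\|U_k^*e_i\|_2$ and $\sin\phi_{jk}=\|V_k^*e_j\|_2$, and put
$$\omega_{ij}(k)=\sin\min(\theta_{ik}+\phi_{jk},\pi/2).$$
This is an even function of $k$. Let $J_{ij}$ be the support of the tube $\mathcal E_0(i,j,:)$, and let $t_{ij}=|J_{ij}|$.

**Lemma 1.** *We have $\xi=\max_{i,j}\mathbb E\,\omega_{ij}$, and $\mu$ is the spectral norm of the matrix $(t_{ij})$. In particular $t_{ij}\le\mu$, and either $\mu=1$ or $\mu\ge\sqrt2$.*

Fix $(i,j)$ and drop these subscripts. Put $\tau=t/\mu$ and
$$\rho(k)=\begin{cases}1+\tau&\text{if }\omega(k)=1,\\ 1.62\,\omega(k)&\text{if }\omega(k)<1.\end{cases}$$
For $h:\mathbb Z_N\to\mathbb R$, define
$$\Delta(h)=\mathbb E\big[(\tau-\rho)|\hat h|\big]+\gamma\Big(\|h\|_1-2\sum_{x\in J}|h(x)|\Big). \tag{5}$$

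**Lemma 2.** *If $\Delta(h)>0$ for every $(i,j)$ and every real $h\ne0$, then $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (1).*

### 3.2 Limits of Exact Recovery

Call $(h,J,W)$ a *balanced triple* if $h\ne0$ is real, $W=-W\subseteq\operatorname{supp}\hat h$, and
$$\sum_J|h|\ge\tfrac12\|h\|_1,\qquad\sum_W|\hat h|\ge\tfrac12\|\hat h\|_1 .$$

**Theorem 1.** *Given a balanced triple and $\varepsilon>0$, there is a pair $(\mathcal L_0,\mathcal E_0)$, with $\mathcal L_0$ of tubal rank one and $\xi\mu\le|J||W|/N+\varepsilon$, that is not the unique minimizer of (1) for any $\gamma>0$. Consequently:*

1. *$\kappa(N)\le\lceil c_NN\rceil/N$ for every $N\ge3$.*
2. *If $N=ab$, then $\kappa(N)\le\lceil a/2\rceil\lceil b/2\rceil/N$. In particular, $\kappa(N)\le1/4$ when $4\mid N$.*

### 3.3 Exact Recovery at Prime Lengths

By part 2, any theorem matching part 1 must use the arithmetic of $N$. It enters through two lemmas. The first says that a function on $\mathbb Z_p$ that nearly attains its trivial upper bound at $t$ points must carry considerable mass elsewhere.

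**Lemma 3.** *Let $p$ be prime, let $f=\sum_ka_k\chi_k$ on $\mathbb Z_p$, and let $\alpha=\sum_k|a_k|$. For every set $J$ of size $t$ with $2\le t\le p/3$,*
$$37\sum_J|f|\le34\,t\,\alpha+\|f\|_1 .$$

The second handles a tube with a single corrupted entry.

**Lemma 4.** *Let $p\ge11$ be prime, and let $\omega:\mathbb Z_p\to[0,1]$ be even with $\mathbb E\omega<c_p$. For every real $h\ne0$,*
$$\mathbb E\big[(1-2\omega)|\hat h|\big]+(1-2c_p)\big(\|h\|_1-2|h(0)|\big)>0 .$$

**Theorem 2.** *Let $N=p\ge11$ be prime and suppose that $\xi\mu<c_p$. Then $(\mathcal L_0,\mathcal E_0)$ is the unique minimizer of (1) for*
$$\gamma=\begin{cases}1-2c_p&\text{if }\mu=1,\\ 1/(2D(\mu))&\text{if }c_pp/2<\mu\le c_pp,\\ 35/(68\mu)&\text{otherwise.}\end{cases}$$

Theorems 1 and 2 together give the best constant for long tubes.

**Corollary 1.** *For primes $p\ge11$, we have $c_p\le\kappa(p)<c_p+1/p$. Moreover,*
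$$\limsup_{N\to\infty}\kappa(N)=\lim_{p\to\infty}\kappa(p)=\tfrac12-\tfrac d\pi .$$

For a single tube, the answer is exact.

**Corollary 2.** *Let $p\ge11$ be prime. Let $\ell$ and $e\ne0$ be real signals on $\mathbb Z_p$ with $|\operatorname{supp}\hat\ell|\,|\operatorname{supp}e|<c_pp$. Then minimizing $\mathbb E|\hat\ell|+\gamma\|e\|_1$ recovers them from their sum, with $\gamma$ as in Theorem 2 and $\mu=|\operatorname{supp}e|$. Some pair whose product of support sizes is $\lceil c_pp\rceil$ is recovered for no $\gamma$. The minimum of $|J||W|$ over balanced triples is exactly $\lceil c_pp\rceil$.*

### 3.4 The Matrix Case

**Theorem 3.** *Let $N=1$ and $\xi\mu<1/\sqrt2$. Then recovery is exact for every $\gamma\in(\xi^2\mu,\ 1/\mu-\xi^2\mu)$. Conversely, for each $\varepsilon>0$, some matrix has two decompositions with the same $\xi$, the same $\mu$ and the same objective value for every $\gamma$, where $\xi\mu<1/\sqrt2+\varepsilon$. Hence $\kappa(1)=1/\sqrt2$.*

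## 4. Proofs for Main Results

### 4.1 Proofs of Lemmas 1 and 2

Fix $i,j,k$ and drop subscripts. Write
$$e_i=\sin\theta\,u+\cos\theta\,u',\qquad e_j=\sin\phi\,v+\cos\phi\,v'.$$
Here $u,v$ lie in the ranges of $U,V$, and $u',v'$ are orthogonal to those ranges. Each vector has norm one, or is zero if its coefficient vanishes. Put $q=\sin\theta\sin\phi$ and
$$A_\delta=\begin{pmatrix}q&\sin\theta\cos\phi\\ \cos\theta\sin\phi&\delta\end{pmatrix}.$$
If $\theta+\phi\le\pi/2$ and $\delta\in\{0,q\}$, then $\det A_\delta\le0$, so
$$\|A_\delta\|_*^2=\|A_\delta\|_F^2-2\det A_\delta=(q-\delta)^2+\omega^2. \tag{6}$$
For a contraction $M$, the entry $(M-P^\perp MQ^\perp)_{ij}$ is the entrywise pairing of $A_0$ with the contraction $[u\ u']^*M[v\ v']$.

**Proof of Lemma 1.** Let $M$ be a contraction with $P^\perp MQ^\perp=0$. Then $u'^*Mv'=0$, so $A_0$ can be replaced by $A_q$ in this pairing.

If $\theta+\phi\le\pi/2$, then (6) gives $|M_{ij}|\le\omega$. The choice $M=uv'^*+u'v^*$ has $M_{ij}=\omega$. If $\theta+\phi>\pi/2$, the trivial bound $|M_{ij}|\le1$ is attained by the admissible contraction
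$$M=e_ie_j^*-\cot\theta\cot\phi\,(\cos\theta\,u-\sin\theta\,u')(\cos\phi\,v-\sin\phi\,v')^* .$$
These choices are conjugate at $k$ and $-k$, so they define a real tensor. Fourier inversion gives the formula for $\xi$, with equality at position $(i,j,0)$.

A tensor admissible in the definition of $\mu$ has $|\hat M_k(i,j)|\le t_{ij}$, so its norm is at most $\|(t_{ij})\|$. The indicator of the support attains this at $k=0$. Finally, a nonzero matrix of nonnegative integers is either a partial permutation matrix or has a row or column of norm at least $\sqrt2$. ∎

**Proof of Lemma 2.** Consider a competitor $(\mathcal L_0+\mathcal H,\mathcal E_0-\mathcal H)$. Put $Z_k(i,j)=\tau_{ij}\operatorname{sgn}\hat H_k(i,j)$. By Lemma 1, $Z_k$ is a contraction. Hence
$$G_k=U_kV_k^*+P_k^\perp Z_kQ_k^\perp$$
is a contraction and a subgradient of the nuclear norm at the $k$-th slice of $\mathcal L_0$.

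We claim that $|(G_k-Z_k)_{ij}|\le\rho_{ij}(k)$. The bound $1+\tau$ always holds. If $\omega<1$, then $\cos\phi\ge\sin\theta$ and $\cos\theta\ge\sin\phi$, so $\omega\ge\sin^2\theta+\sin^2\phi\ge2q$. Using $|(UV^*)_{ij}|\le q$ and (6),
$$|(G_k-Z_k)_{ij}|\le q+\sqrt{q^2+\omega^2}\le\tfrac{1+\sqrt5}2\,\omega\le1.62\,\omega .$$
Writing $h_{ij}$ for the tubes of $\mathcal H$, we obtain
$$\|\mathcal L_0+\mathcal H\|_*-\|\mathcal L_0\|_*\ge\mathbb E\operatorname{Re}\langle G_k,\hat H_k\rangle\ge\sum_{i,j}\mathbb E\big[(\tau_{ij}-\rho_{ij})|\hat h_{ij}|\big].$$
The triangle inequality bounds the change in the $\ell_1$ term. In total, the objective increases by at least $\sum_{i,j}\Delta_{ij}(h_{ij})$. ∎

### 4.2 Proof of Theorem 1

Index rows and columns by $0,\dots,n$, and let $v=(0,1,\dots,1)^\top/\sqrt n$. Give $\mathcal L_0$ the Fourier slice $\hat h(k)e_0e_0^\top$ for $k\in W$, and $vv^\top$ for $k\notin W$. This tensor is real, and every slice has rank exactly one. Let $\mathcal E_0$ and $\mathcal H$ vanish outside the tube $(0,0)$, where they equal $-h1_J$ and $h$ respectively.

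For $k\notin W$ we have $\omega_{ij}(k)\le2/\sqrt n$. Lemma 1 gives $\xi\le|W|/N+2/\sqrt n$ and $\mu\le|J|$.

Now pass to $(\mathcal L_0-\mathcal H,\mathcal E_0+\mathcal H)$. The nuclear norm and the $\ell_1$ norm change by
$$\frac1N\Big(\sum_{W^c}|\hat h|-\sum_W|\hat h|\Big)\le0\qquad\text{and}\qquad\sum_{J^c}|h|-\sum_J|h|\le0 .$$
Taking $n$ large proves the first assertion.

For part 1, let $t=\lceil c_NN\rceil$, $J=\{0,\dots,t-1\}$, $W=\{0\}$ and
$$h(x)=1+\cos\frac{2\pi\,(x-(t-1)/2)}N .$$
Then $\|h\|_1=\hat h(0)=N$ and $\|\hat h\|_1=2N$. By (2), $\sum_Jh=t+D(t)\ge N/2$, so the triple is balanced.

For part 2, let $h$ be the indicator of the subgroup of order $a$. Its transform is a multiple of the indicator of the subgroup of order $b$. Take for $J$ any $\lceil a/2\rceil$ points of the first subgroup, and for $W$ a symmetric set of $\lceil b/2\rceil$ points of the second. ∎

### 4.3 Proofs of Lemmas 3 and 4

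**Proof of Lemma 3.** Scale so that $\alpha=1$, and put $\epsilon(x)=1-|f(x)|\ge0$. For odd $n$,
$$\epsilon(y_1-y_2+y_3-\dots+y_n)\le n\sum_l\epsilon(y_l). \tag{7}$$
To see this, give $k$ the probability $|a_k|$ and set $\zeta_y(k)=\overline{\operatorname{sgn}f(y)}\operatorname{sgn}(a_k)\chi_k(y)$. This function is unimodular, and $\|1-\zeta_y\|_{L^2}^2=2\epsilon(y)$. Let $y$ be the alternating sum in (7). The product $\zeta=\zeta_{y_1}\overline{\zeta_{y_2}}\cdots\zeta_{y_n}$ is a unimodular constant times $\zeta_y$, so
$$2\epsilon(y)\le\|1-\zeta\|_{L^2}^2\le\Big(\sum_l\|1-\zeta_{y_l}\|_{L^2}\Big)^2\le2n\sum_l\epsilon(y_l).$$

Order the points so that the values of $\epsilon$ are $\epsilon_1\le\epsilon_2\le\cdots$, and let $B_i$ consist of the first $i$ points. For $1\le i<t$, put
$$F_i=(B_i-B_{i+1})\cup(B_{i+1}-B_i).$$
Cauchy–Davenport gives $|F_i|\ge2i$. The set $F_i$ is symmetric and contains $0$, so its size is odd, and $|F_i|\ge2i+1$. Hence $|B_j+F_i|\ge j+2i$ and $|B_j+F_{t-1}+F_1|\ge j+2t$, whenever the right sides are at most $3t\le p$. By (7),
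$$\epsilon_{j+2i}\le3(\epsilon_j+\epsilon_i+\epsilon_{i+1}),\qquad\epsilon_{j+2t}\le5(\epsilon_j+\epsilon_{t-1}+\epsilon_t+\epsilon_1+\epsilon_2).$$

Use the first bound with $j=i,i+1$ for $i\le t-1$, and with $j=i+2$ for $i\le t-2$. Use the second with $j=t-1,t$. This covers each index $3,\dots,3t$ exactly once. With $E=\epsilon_1+\dots+\epsilon_t$,
$$\begin{aligned}\sum_{l\le3t}\epsilon_l&\le11(\epsilon_1+\epsilon_2)+9\sum_{i\le t-1}(\epsilon_i+\epsilon_{i+1})+3\sum_{i\le t-2}(\epsilon_i+\epsilon_{i+1}+\epsilon_{i+2})+15(\epsilon_{t-1}+\epsilon_t)\\&=27E-4\epsilon_1+8\epsilon_2+12\epsilon_{t-1}.\end{aligned}$$
For $t=2$ this equals $35E$. For $t\ge3$ it is at most $37E$, because $\epsilon_2\le\epsilon_{t-1}\le E/2$. Thus $\|f\|_1\ge3t-37E$. Since $\sum_J|f|\le t-E$, the lemma follows. ∎

**Proof of Lemma 4.** Write $c=c_p$, $g=1-2c$, $m=\mathbb E\omega$ and $m_x=\mathbb E[\omega\chi_x]$. Each $m_x$ is real. By (2) and (4), $|m_x|<\frac12-c$ for $x\ne0$.

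*Step 1: for nonzero $x,x'$ with $x'\ne\pm x$,*
$$|m_x|+|m_{x'}|\le2(1-3c). \tag{8}$$
The left side is $\mathbb E[\omega Y]$, where $Y=\operatorname{sgn}(m_x)\operatorname{Re}\chi_x+\operatorname{sgn}(m_{x'})\operatorname{Re}\chi_{x'}$. Orthogonality gives $\mathbb EY^2=1$.

Suppose first that $\mathbb EY^3\le0$. Since $Y\ge-2$,
$$Y^2(Y+2)\ge0\quad\text{and}\quad Y^2(Y+2)-\tfrac{51}4Y+\tfrac{45}4=(Y-\tfrac32)^2(Y+5)\ge0 .$$
Therefore $2\ge\mathbb E[\omega Y^2(Y+2)]\ge\frac{51}4\mathbb E[\omega Y]-\frac{45}4c$. By (3), $\mathbb E[\omega Y]<0.4<2(1-3c)$.

Suppose instead that $\mathbb EY^3>0$. Expanding the cube shows that, after possibly exchanging $x$ and $x'$, we have $x'=\pm2x$ and $\operatorname{sgn}m_{x'}=1$. Thus $Y=\cos\vartheta+\cos2\vartheta$, with $\vartheta$ running over $p$ equally spaced angles.

On $[-\pi,\pi]$ this function is positive only for $|\vartheta|<\pi/3$, where it decreases with $|\vartheta|$. So $\sum\omega Y$ is largest when $\omega$ fills consecutive angles, the last one possibly in part. The sum of $Y$ over $n\le p/2$ consecutive angles is at most
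$$D_2(n):=D(n)+\frac{\sin(2\pi n/p)}{\sin(2\pi/p)}=D(n)\Big(1+\frac{\cos(\pi n/p)}{\cos(\pi/p)}\Big).$$
The function $D_2$ is concave on $[0,p/2]$. It increases on $[0,cp]$, because $\cos\pi c+\cos(2\pi c)/\cos(\pi/p)>0$. Using (2), (3) and $p\ge11$,
$$\mathbb E[\omega Y]\le D_2(cp)/p\le1.74(\tfrac12-c)\le2(1-3c).$$
This proves (8).

*Step 2: a dual certificate.* We may assume $h(0)\ge0$. Put $\psi=\operatorname{sgn}\hat h$. For a function $z$ with $|z|\le1$ and $z(-k)=\overline{z(k)}$, define the real function
$$G(x)=\mathbb E\big[((1-\omega)z-\omega\psi)\chi_x\big].$$
Parseval's identity gives $\sum_xG(x)h(x)\le\mathbb E[(1-2\omega)|\hat h|]$. It therefore suffices to choose $z$ so that
$$G(0)>g,\qquad|G(x)|<g\quad(x\ne0).$$

For $z=1$ we have $G(0)\ge1-2m>g$ and $|G(x)|<|m_x|+c$. This choice works unless some $x_1\ne0$ has
$$e:=|m_{x_1}|-(1-3c)>0 .$$
In that case $e<2c-\frac12<0.03$. Write $\operatorname{sgn}(m_{x_1})\chi_{x_1}=C+\mathrm iS$, and put
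$$q=\mathbb E[\omega S^2],\qquad b=\mathbb E[\omega S\operatorname{Im}\psi],\qquad\sigma=\mathbb E[\omega(\operatorname{Im}\psi)^2].$$
Cauchy–Schwarz gives $b^2\le q\sigma$ and $q\le m-m_{x_1}^2/m\le c-(1-3c)^2/c<0.11$. Choose
$$\delta=\frac{\operatorname{sgn}(b)\min(|b|,e)}{1/2-q},\qquad r=\sqrt{1-\delta^2},\qquad z=r+\mathrm i\delta S .$$
Then $|\delta|\le e/0.39<0.08$. We check three kinds of points.

*At $x=0$.* We have $\operatorname{Re}\psi\le1-(\operatorname{Im}\psi)^2/2$, and
$$1-r\le0.6\,\delta^2\le0.6\cdot0.11\,\sigma/0.39^2\le\sigma/2 .$$
Hence $G(0)\ge1-2m-(1-r)+\sigma/2>g$.

*At $x\ne0,\pm x_1$.* Here $\mathbb E[z\chi_x]=0$. By (8),
$$|G(x)|\le|m_x|+|\delta|m+m<(1-3c-e)+e+c=g .$$

*At $x=\pm x_1$.* Put $a=\mathbb E[\omega(r+\operatorname{Re}\psi)C]$. Since $\mathbb E[(1-\omega)S^2]=\frac12-q$,
$$|G(\pm x_1)|\le|a|+\big|b-\delta(\tfrac12-q)\big|=|a|+|b|-\min(|b|,e).$$
Suppose $|b|>e$. The pointwise bound $|C\operatorname{Re}\psi|+|S\operatorname{Im}\psi|\le1$ shows that the right side is at most $|m_{x_1}|+m-e<g$. Suppose $|b|\le e$. Then the right side is $|a|$, and (4) gives
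$$-g<-m\le a\le2\,\mathbb E[\omega\max(C,0)]\le2D(mp)/p<g .\qquad∎$$

### 4.4 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** We verify the hypothesis of Lemma 2. Fix a tube and a real $h\ne0$, and write
$$c=c_p,\qquad w=cp/\mu,\qquad s=\|h\|_1,\qquad A=\sum_J|h|,\qquad K=\mathbb E|\hat h| .$$
Lemma 1 gives $\sum_k\omega(k)<w$. We also have $|\hat h|\le s$ and $A\le\min(s,tK)$. Substituting these into (5) shows that
$$\mu\Delta(h)\ge(1-\gamma\mu-rc)\,s\qquad\text{if }\rho\le r\omega\text{ and }\gamma\mu\ge\tfrac12. \tag{9}$$

**Case 1: $\mu=1$.** If $t=0$, then $\Delta(h)\ge(1-2c-1.62c)s>0$. If $t=1$, then $\tau=1$ and $\rho\le2\omega$. Translate so that $J=\{0\}$ and apply Lemma 4.

**Case 2: $\sqrt2\le\mu\le cp/2$ or $\mu>cp$.** Here $\gamma\mu=35/68$. If $\mu>cp$, then $w<1$ and $\rho=1.62\,\omega$. If $t\le1$, then $\tau\le1/\sqrt2$ and $\rho\le1.71\,\omega$. In both situations (9) suffices, since $35/68+1.71c<1$.

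It remains to treat $t\ge2$ and $w\ge2$. Since $\mu w=cp$ and $\mu\ge t$, each of $t$, $\lfloor w\rfloor$ and $\lceil w\rceil$ lies in $[2,p/3]$. Apply Lemma 3 to $h$. Apply it also to $\hat h$ with the two set sizes $\lfloor w\rfloor$ and $\lceil w\rceil$, and interpolate between them. This gives
$$37A\le34tK+s,\qquad37\,\mathbb E[\omega|\hat h|]\le34cs/\mu+K .$$

Now $\rho\le\big(2\tau+\frac{68}{37}(1-\tau)\big)\omega$. For the first summand use the last inequality, and for the second use $\mathbb E[\omega|\hat h|]\le cs/\mu$. We obtain
$$37\,\mathbb E[\rho|\hat h|]\le68cs/\mu+2\tau K,\qquad37\cdot2\gamma A\le35\tau K+2\gamma s .$$
In (5) the terms in $K$ cancel, leaving $37\Delta(h)\ge(35\gamma-68c/\mu)s$. This is positive because $c<0.2648<(35/68)^2$.

**Case 3: $cp/2<\mu\le cp$.** Here $1\le w<2$. The function $u/D(u)$ increases and equals $1$ at $u=1$. Hence
$$\tfrac12\le\gamma\mu\le c/(1-2c)<0.563 .$$
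If $t=0$ or $\max\omega<1$, then (9) with $r=1.62$ gives $\Delta(h)>0$.

Otherwise $t\ge1$. Since $\omega$ is even with sum below $2$, it takes the value $1$ only at $k=0$, and $\sum_{k\ne0}\omega(k)<w-1$. Assume $\hat h(0)\ge0$, replacing $h$ by $-h$ if necessary. With $\beta=1.62(w-1)/p$,
$$\Delta(h)>\frac\tau p\sum_{k\ne0}|\hat h(k)|-\frac{\hat h(0)}p+(\gamma-\beta)(s-A)-(\gamma+\beta)A. \tag{10}$$

Put $\Lambda=\tau/D(t)$ and $\lambda=\Lambda-\gamma-\beta$. We have $1/\mu\le\Lambda\le2\gamma$ and $\mu(\gamma+\beta)<0.563+0.81c<5/6$. Therefore
$$\Lambda/6\le\lambda\le\min(\Lambda/2,\ \gamma-\beta).$$
Split $J$ into $J_+$, where $h\ge0$, and $J_-$, where $h<0$. Define
$$\nu=\Lambda1_{J_+}-(\Lambda-2\lambda)1_{J_-}.$$
The function $\lambda-\nu$ equals $-(\gamma+\beta)\operatorname{sgn}h$ on $J$, and equals $\lambda$ elsewhere. So the last two terms of (10) sum to at least $\sum_x(\lambda-\nu(x))h(x)$.

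Clearly $\hat\nu(0)\le\Lambda t$. On $[0,cp]$ we have $D'\ge\cos\pi c>2/3$. Thus, for $k\ne0$, (4) gives
$$|\hat\nu(k)|\le\Lambda\big(D(|J_+|)+\tfrac23|J_-|\big)\le\Lambda D(t)=\tau .$$
Parseval's identity now turns (10) into
$$\Delta(h)>\frac{\hat h(0)}p\,(\lambda p-\Lambda t-1).$$

It remains to show that the last factor is nonnegative. Put $y=\mu/p=c/w$, and define
$$F(u)=\frac{up}{D(up)}=\frac{u\,p\sin(\pi/p)}{\sin\pi u}\qquad(0<u\le c).$$
Then $F\ge0.98$, because $p\ge11$. Also
$$\frac{F'(u)}{F(u)}=\sum_{n\ge1}\frac{2u}{n^2-u^2}\le4u ,$$
so $(1-u)F(u)$ is nonincreasing. Since $t/p\le y$,
$$y(\lambda p-\Lambda t-1)=\Big(1-\frac tp\Big)F\Big(\frac tp\Big)-\frac{F(y)}2+0.62y-1.62c\ \ge\ R(y)-1.62c,$$
where $R(u)=(\frac12-u)F(u)+0.62u$. Finally, $R'\le-\frac34F+0.62<0$, and $R(c)=1.62c$ by (2). As $y\le c$, we get $R(y)\ge1.62c$. ∎

**Proof of Corollary 2.** Take $N_1=N_2=1$, and let $r_k$ be the rank of the $k$-th slice. Lemma 1 gives $\xi=|\operatorname{supp}\hat\ell|/p$ and $\mu=|\operatorname{supp}e|$, so Theorem 2 proves the first statement.

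For a balanced triple, put $\hat\ell=\hat h1_W$ and $e=-h1_J$. The pair $(\ell-h,e+h)$ is at least as good as $(\ell,e)$ for every $\gamma$. Hence
$$|J||W|\ge|\operatorname{supp}\hat\ell|\,|\operatorname{supp}e|\ge\lceil c_pp\rceil .$$
The raised cosine of Section 4.2 attains equality. ∎

### 4.5 Proof of Theorem 3

Let $L_0=U\Sigma V^\top$, $P=UU^\top$, $Q=VV^\top$ and $\Omega=\operatorname{supp}E_0$. Let $a=\sin\theta$ and $b=\sin\phi$ be the largest row norms of $U$ and $V$. Lemma 1 gives $\xi=\sin(\theta+\phi)$ with $\theta+\phi<\pi/4$, and so
$$\xi^2=a^2+b^2+2ab\sqrt{1-\xi^2}. \tag{11}$$

Given a perturbation $H\ne0$, we find a matrix $Z$ and a subgradient $G$ of the nuclear norm at $L_0$ such that
$$\langle Z,H\rangle\ge\|H_\Omega\|_1/\mu,\qquad\|G-Z\|_\infty\le\xi^2\mu .$$
The objective at $(L_0+H,E_0-H)$ then exceeds that at $(L_0,E_0)$ by at least
$$(1/\mu-\xi^2\mu-\gamma)\|H_\Omega\|_1+(\gamma-\xi^2\mu)\|H_{\Omega^c}\|_1>0 .$$

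*Suppose $\mu\ge\sqrt2$.* Take $Z=1_\Omega\operatorname{sgn}(H)/\mu$ and $G=UV^\top+P^\perp ZQ^\perp$. Then
$$G-Z=UV^\top-PZ-ZQ+PZQ .$$
Every row and column of $\Omega$ has at most $\mu^2$ entries, so $\|G-Z\|_\infty\le\mu(a^2+b^2)+2ab$. This is at most $\xi^2\mu$ by (11), because $\mu^2(1-\xi^2)>1$.

*Suppose $\mu=1$.* Pad with zeros to a square matrix, permute columns, and change column signs. We may then assume that $\Omega$ lies on the diagonal and that $H_{ii}\ge0$ for all $i$. Take $Z=I$, and define
$$B=[U\ V],\qquad C=\begin{pmatrix}I&U^\top V\\-V^\top U&I\end{pmatrix}^{-1},\qquad M=I-BCB^\top .$$
Since $C^{-1}+C^{-\top}=2I$, the inverse exists and $\|C\|\le1$. Direct multiplication gives $MV=0$, $U^\top M=0$ and
$$I-M^\top M=BC^\top(2I-B^\top B)CB^\top\succeq0 .$$
So $G=UV^\top+M$ is a subgradient. The rows of $B$ have squared norm at most $a^2+b^2$. By (11), $\|G-I\|_\infty\le ab+a^2+b^2\le\xi^2$.

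*The converse.* Let $L_0$ be the $2m\times n$ all-ones matrix. Let $E_0$ equal $-2$ on the upper half of the first column and $0$ elsewhere. Let $L_1$ be $L_0$ with its first column negated, and let $E_1$ equal $2$ on the lower half of that column and $0$ elsewhere.

Then $L_0+E_0=L_1+E_1$. The two pairs have equal nuclear norms, equal $\ell_1$ norms, and the same $\xi$ and $\mu$. Since $\mu=\sqrt m$ and $\xi\le(2m)^{-1/2}+n^{-1/2}$, taking $n$ large completes the proof. ∎

## 5. Conclusion

For long tubes, the constant $1/6$ of [1] can be raised at most to $\frac12-\frac d\pi+o(1)$, and prime lengths reach this value. The obstruction lives in a single tube. It has no counterpart for matrices, where the best constant is $1/\sqrt2$.

The position of $\kappa(p)$ within its window of width $1/p$ is not determined here. Neither is the limit of $\kappa(mp)$ as $p\to\infty$ for a general fixed $m$, where the comb and the raised cosine compete.
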